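# A Cubic Lower Bound for Policy Optimization under Transfer Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization with a Monte Carlo critic tolerates a misspecified linear model, provided that the *transfer error* of its iterates is small. The COPOE algorithm of Zanette, Cheng and Agarwal (2021) gives such a guarantee with $\widetilde O(1/\epsilon^3)$ samples, whereas $\widetilde O(1/\epsilon^2)$ samples suffice in a linear Markov decision process (MDP). They asked whether the extra factor is the price of robustness.

We show that it is, for the transfer error that appears in their theorem. We construct MDPs with two actions, ten features and effective horizon $O(\ln^2(1/\epsilon))$. Their transfer error is negligible along all sufficiently accurate runs of natural policy gradient, whatever the policy cover. Nevertheless, every algorithm needs $\Omega(1/(\epsilon^3\ln(1/\epsilon)))$ samples to find an $\epsilon$-optimal policy, even with a generative model. We also analyze COPOE itself on these MDPs and conclude that the exponent $3$ in its guarantee is optimal.

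## 1 Introduction

A linear model of the action-value function is rarely correct everywhere. Policy optimization is attractive partly because it needs much less. Agarwal et al. (2021) showed that natural policy gradient (NPG; Kakade, 2001) only needs the best linear critics of its iterates to be accurate on average over the states of a comparator policy. This average is the transfer error. The model may be arbitrarily wrong on all other states.

The algorithms that combine this property with exploration have been slow. PC-PG (Agarwal et al., 2020) uses $\widetilde O(1/\epsilon^{11})$ samples. COPOE (Zanette et al., 2021), the work closest to ours, lowers this to $\widetilde O(1/\epsilon^3)$, and Li et al. (2023) extend that rate to nonlinear critics. In exactly linear MDPs, $\widetilde O(1/\epsilon^2)$ samples suffice both for value-based methods (Jin et al., 2020) and for policy optimization (Sherman et al., 2024; Cassel and Rosenberg, 2024). Those analyses rely on Bellman backups and do not cover transfer error. Appendix A discusses further related work.

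Zanette et al. (2021) leave open whether this gap is fundamental, and they suggest that closing it would require stronger data reuse. To our knowledge, the only lower bounds available in their setting are those inherited from linear MDPs, which scale as $1/\epsilon^2$.

A cubic lower bound has to meet two opposing requirements. The instance must be hard for every learner. Yet NPG must solve it, because small transfer error and good coverage imply that NPG succeeds. We hide a bandit with about $1/\epsilon$ arms and gap of order $\epsilon$ in the misspecified part of an MDP, and we make NPG search through it. There are three ingredients.

- **A programmable critic.** We arrange the features so that least squares returns a vector field of our choice. The large components of this field are active only when the roll-in and roll-out policies differ. They therefore cost a log-linear policy almost nothing, and no policy can profit from them.
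- **A search in constant dimension.** The ratio of two parameters points at an arm, and a third parameter amplifies a signal of size $\epsilon$. NPG thus tests one arm per logarithmic unit of time and halts at the good one.
- **A comparator on which the critic transfers.** The optimal policy passes through a combination lock. Its states are built so that the critic is correct on them throughout the search and afterwards.

**Theorem 1 (Informal).** *There are MDPs with two actions, ten features and polylogarithmic horizon on which the transfer error term in the guarantee of COPOE is $\widetilde O(\epsilon)$. For any fixed $a>0$, no algorithm matches that guarantee on all such MDPs with $\widetilde O(\epsilon^{-3+a})$ samples.*

Transfer error depends on the policies at which it is evaluated. Our results concern the iterates of NPG with an accurate critic, and those of COPOE. They do not exclude a faster rate under a stronger assumption, such as small transfer error for all policies. We return to this point in Section 6.

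## 2 Preliminaries

We consider discounted MDPs $(\mathcal S,\mathcal A,p,r,\gamma)$ with start state $s_0$, actions $\mathcal A=\{-1,+1\}$, rewards in $[0,1]$ and features $\phi(s,a)\in\mathbb R^d$ of norm at most one. We write $H=1/(1-\gamma)$. The value functions of a policy $\pi$ are $V^\pi$ and $Q^\pi$, and $d^\pi$ is its normalized discounted occupancy measure from $s_0$. An optimal policy is denoted by $\pi^\star$. For a distribution $\rho$ on state-action pairs, $\Sigma_\rho=\mathbb E_\rho[\phi\phi^\top]$.

The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides polynomials in $d$, $H$, $\ln(1/\epsilon)$ and $\ln(1/\delta)$. In our instances these are powers of $\ln(1/\epsilon)$.

**Learners.** A learner knows $\mathcal S,\phi,r$ and $\gamma$. One sample is a draw from $p(\cdot\mid s,a)$ at an adaptively chosen pair, so online interaction is a special case. The output may be any randomized, history-dependent policy.

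**Policies and covers.** A log-linear policy has the form $\pi_\theta(a\mid s)\propto\exp(\phi(s,a)^\top\theta)$. A *cover* is the occupancy measure of a finite mixture of stationary policies, each of which is uniform wherever the two actions have equal features. This includes mixtures of log-linear policies and all the covers built by COPOE.

**Definition 2 (Transfer error).** Let $\mathcal L(w,\rho,f)=\frac12\mathbb E_\rho(\phi^\top w-f)^2$. For a parameter $\theta$ and a cover $\rho$, define
$$
w^\star(\theta,\rho)=\arg\min_{\|w\|_2\le W}\mathcal L(w,\rho,Q^{\pi_\theta}),\qquad
\mathcal E(\theta,\rho)=\mathcal L\big(w^\star(\theta,\rho),\,d^{\pi^\star}\!\circ\mathrm{Unif},\,Q^{\pi_\theta}\big).
$$
Here $d^{\pi^\star}\circ\mathrm{Unif}$ draws the state from $d^{\pi^\star}$ and the action uniformly. The radius $W=\Theta(H^2)$ is that of COPOE. Our lower bound only uses $W\ge3$.

**Definition 3 (Accurate run).** A *$\sigma$-accurate run* is a sequence
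$$
\theta_0=0,\qquad \theta_{k+1}=\theta_k+\eta\widehat w_k,\qquad \|\widehat w_k-w^\star(\theta_k,\rho)\|_2\le\sigma\qquad(0\le k<K),
$$
for some cover $\rho$ and some step size $\eta\in(0,1]$. Its *duration* is $\eta K$. The critic errors may be adversarial.

The usual NPG bound contains the terms $\sigma$ and $1/(\eta K)$, so the natural duration of such a run is about $1/\sigma$.

**COPOE.** We recall the parts of the algorithm that we need. In outer iteration $n\le N$ it holds the matrix $\widehat\Sigma^n=\lambda I+\sum_{1\le i<n}\phi^i(\phi^i)^\top$, where $\phi^i$ is the feature of a draw from $d^{\pi^i}$. It calls its solver at $n=1$ and whenever $\det\widehat\Sigma^n$ has more than doubled since the last call. We write $\underline n\le n$ for the most recent call. The bonus and policies of that call are kept until the next one.

A call uses the cover $\rho^n$ induced by the uniform mixture of $\pi^0,\dots,\pi^{n-1}$, and a bonus $0\le b^n\le3H$. If $\sqrt\beta\|\phi\|_{(\widehat\Sigma^n)^{-1}}<1$ everywhere, all states are called *known*. In that case $b^n=2\sqrt\beta\|\phi\|_{(\widehat\Sigma^n)^{-1}}$, and the solver starts from the uniform policy and iterates
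$$
\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\!\big(\eta\,[\phi(s,a)^\top\widehat w^n_k+\tfrac12b^n(s,a)]\big).\tag{1}
$$
Its output $\pi^n$ is the uniform mixture of its $K$ iterates.

Define $w^{n,\star}_k$ and $\mathcal E^n_k$ as in Definition 2, with cover $\rho^n$ and target $Q^{\pi_k}(\cdot\,;r+b^n)-b^n$. The transfer error of COPOE is
$$
\sqrt{\mathcal E}=\frac1{NK}\sum_{n,k}\sqrt{\mathcal E^n_k}.
$$
At accuracy $\epsilon$, its parameters satisfy $N=\widetilde\Theta(\epsilon^{-2})$, $\eta\le1$ and $\eta K=\widetilde O(1/\epsilon)$. The parameters $\lambda$ and $\beta$ are at least $1$ and are $\widetilde O(1)$.

**Fact 4 (Zanette et al., 2021).** *In any MDP, each of the following holds with probability at least $1-\delta$.*

*(a) (Main theorem.) COPOE uses $\widetilde O(\epsilon^{-3})$ samples, and its suboptimality is at most $\epsilon+2H\sqrt{2|\mathcal A|\mathcal E}$.*

*(b) (Lemma "Concentration of Inverse Covariances".) For all $n\le N$, $\widehat\Sigma^n\succeq\frac13\big(\lambda I+\sum_{1\le i<n}\Sigma_{d^{\pi^i}}\big)$.*

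*(c) (Lemmas "Union Bound" and "Validity of Confidence Intervals".) Let the solver be run with cover $\rho^n$ and datasets of $n$ trajectories, each dataset being reused for $\widetilde\Omega(1/\eta)$ iterations. Then $n\|\widehat w^n_k-w^{n,\star}_k\|^2_{\Sigma_{\rho^n}}\le\beta$ for all $k$ and all calls.*

Our main theorem does not use Fact 4. Only Theorem 6 and Corollary 7 do.

## 3 Construction

Fix a small $\epsilon$ and a number $1\le B\le\epsilon^{-1/2}$. For a large absolute constant $C_0$, set
$$
\Delta=4\epsilon,\qquad m=\lceil C_0\ln(1/\Delta)\rceil,\qquad H=576m^2,\qquad \nu=\Delta^{20}.
$$
Let $M$ be the largest power of two with $576M\Delta(B+m)\le1$. There are $4M$ *cells* $0,\dots,4M-1$, and *arm* $i$ consists of the cells $4i,\dots,4i+3$.

The family $\mathfrak M(\epsilon,B)$ has one member for each *key* $a^\star\in\{\pm1\}^m$ and each *good arm* $i^\star\in\{M/4,\dots,M/2-1\}$.

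The ten feature coordinates are named as follows, and $e_{\mathsf v},e_{\mathsf o},\dots$ are the corresponding basis vectors.

| Coordinates | Purpose |
|---|---|
| $\mathsf v,\mathsf o,\mathsf g$ | represent action values on the states of $\pi^\star$ |
| $\mathsf t$ | a timer that grows at a constant rate |
| $\mathsf x_j,\mathsf y_j$ for $j=1,2$ | the ratio $\theta_{\mathsf x_j}/\theta_{\mathsf y_j}$ is the position of scanner $j$ |
| $\mathsf z_j$ for $j=1,2$ | the detector of scanner $j$ |

Unless stated otherwise, rewards and features are zero, transitions are deterministic, and the action has no effect.

### 3.1 States and features

**Lock and vault.** The first $m$ steps form a binary tree whose states are the action strings played so far. At depth $h<m$, both actions have the feature $\frac12\gamma^{m-h}e_{\mathsf v}$. The string $a^\star$ leads to the *vault* $s_\star$. Every other string leads to the first state $s_{\rm in}$ of the *main track*.

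The vault has features $\phi(s_\star,a)=\frac12(e_{\mathsf v}+e_{\mathsf o}+a\,e_{\mathsf g})$. Action $+1$ pays $(1-\gamma)(\Gamma/2+\nu)$ and stays in the vault, where $\Gamma$ is defined below. Action $-1$ enters the *side track*.

A state on either track records its position and all the answers and random draws made on that track so far.

**Reads.** A *read* of a vector $\psi$ with $\|\psi\|_2\le1$ takes two steps. In the first, action $a$ has the feature $a\psi/2$ and is recorded as the *answer*. In the second, both actions have the feature $-a\psi/2$. Under $\pi_\theta$, the answer is $+1$ with probability $1/(1+e^{-\psi^\top\theta})$, so its mean is $\tanh(\psi^\top\theta/2)$.

A *timer reading* consists of $m$ reads of $e_{\mathsf t}$. If a fraction $\hat q$ of the answers is $+1$, its value is $\ln(\hat q/(1-\hat q))$ clipped to $[0,8]$.

**Measurements.** A *measurement* consists of the following reads, at most $6m$ in total.

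1. A timer reading, with value $\hat t$.
2. $m$ reads of $e_{\mathsf g}$. Let $G$ be the index of the first answer $-1$, with $G=m$ if there is none.
3. For $j=1,2$, $m$ reads of $e_{\mathsf z_j}$, with answers $a_{j,1},\dots,a_{j,m}$.
4. For $j=1,2$, a binary search that selects a cell $c_j$ with $\log_2(4M)$ reads. The question "is $c_j\ge l$?" is a read of $(e_{\mathsf x_j}-\frac l{4M}e_{\mathsf y_j})/\sqrt2$, and the answer $+1$ means yes.

Put $\mathrm{hit}_j=\mathbf 1\{\lfloor c_j/4\rfloor=i^\star\}$ and $\mathrm{miss}=(1-\mathrm{hit}_1)(1-\mathrm{hit}_2)$.

**Main track.** The main track has five consecutive parts.

1. A timer reading, with value $\hat t_0$.
2. A *probe*. The transition into this state draws a uniform sign $\zeta$ and an independent uniform coordinate $\iota\ne\mathsf v$. Both actions have the feature $\zeta e_\iota$.
3. A measurement.
4. The *padding* described below.
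5. A *coin* state. With probability $\mu$ it leads to a state that pays $1$ and then to an absorbing state. Otherwise it leads directly to the absorbing state.

The padding makes the feature covariance the same on every trajectory. Count the steps $h$ from $s_{\rm in}$. Let $Z=\sum_h\gamma^h\phi_h\phi_h^\top$, summed over parts 1–3, and let $\Pi=I-e_{\mathsf v}e_{\mathsf v}^\top$. Then $\operatorname{tr}Z\le14m/4+1\le4m$, so $0\preceq4m\Pi-Z\preceq4m\Pi$. Moreover, $e_{\mathsf g}$ is an eigenvector of $Z$.

Splitting each of the nine eigencomponents into $4m$ equal pieces gives
$$
4m\Pi-Z=\sum_{l=1}^{36m}\varphi_l\varphi_l^\top,\qquad\|\varphi_l\|_2\le1,
$$
with each $\varphi_l$ parallel or orthogonal to $e_{\mathsf g}$. For each $l$, the padding has two consecutive steps $h,h+1$ with the opposite features $\pm\varphi_l/\sqrt{\gamma^h+\gamma^{h+1}}$. Hence every trajectory of the main track satisfies
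$$
\sum_h\gamma^h\phi_h\phi_h^\top=4m\Pi.\tag{2}
$$

The reward, if any, comes a fixed number $D\le90m$ of steps after $s_{\rm in}$. We set $\Gamma=\gamma^D$. Since $\gamma^{91m}\ge0.99$, all features have norm at most one.

**Side track.** The side track consists of a measurement, idle steps, and a coin with success probability $\mu'$. The idle steps place the reward exactly $D$ steps after the action $-1$ at the vault.

### 3.2 Coin probabilities

The reading before the probe selects a scanner: let $J=1$ if $\hat t_0\ge4$, and $J=2$ otherwise. Scanner $j$ *prepares* or *scans* according to the indicators
$$
P_j=\mathbf 1\{J=j,\ \hat t\in[4j-3,4j-2)\},\qquad S_j=\mathbf 1\{J=j,\ \hat t\in[4j-2,4j-1)\}.
$$
Let $\mathrm{act}=\sum_j(P_j+S_j)\in\{0,1\}$. Note that $\mathrm{act}=1$ forces $|\hat t-\hat t_0|\ge1$. Having two scanners ensures that, for every cover, one of them is selected with probability at least $1/2$.

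Define
$$
\mathrm{stop}_j=\mathbf 1\{c_j\equiv2 \bmod 4,\ \ a_{j,1}=\dots=a_{j,m}=+1\},\qquad
\mathrm{amp}_j=\begin{cases}a_{j,1}(1+a_{j,2})&\text{if }c_j\equiv1,2\bmod4,\\-a_{j,1}&\text{otherwise.}\end{cases}
$$
The *drive* is the vector $f$ with $f_{\mathsf v}=0$ and
$$
\begin{aligned}
&f_{\mathsf t}=\Delta,\qquad f_{\mathsf g}=\Delta\,\mathrm{miss}\,\frac Gm,\qquad f_{\mathsf o}=\Delta\,\mathrm{miss}\,\frac{2-G}m,\\
&f_{\mathsf y_j}=P_j,\qquad f_{\mathsf x_j}=S_j(1-\mathrm{stop}_j),\\
&f_{\mathsf z_j}=-P_j(a_{j,1}+\Delta)+S_j\big(\mathrm{amp}_j+\Delta(2\,\mathrm{hit}_j-1)\big).
\end{aligned}
$$
Within an arm, the first cell resets the detector and the second amplifies its sign. The third cell halts the scanner if the detector is large and positive.

Finally, set
$$
\mu=\frac12-\Delta\,\mathrm{miss}-\frac{\mathrm{act}}4+\frac{\zeta f_\iota}{16},\qquad
\mu'=\frac12-\Delta\,\mathrm{miss}\,\big(\gamma+(1-\gamma)G\big).\tag{3}
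$$

The six scanner coordinates of $f$ are at most $3\,\mathrm{act}$ in absolute value, and $|f_{\mathsf g}|,|f_{\mathsf o}|\le\Delta\,\mathrm{miss}$. Therefore $\mu,\mu'\in[1/20,3/5]$, and
$$
\mu\le\frac12-\frac{15}{16}\Delta\,\mathrm{miss}+\frac\Delta{16}\,\zeta\,\mathbf 1\{\iota=\mathsf t\}.\tag{4}
$$
The last term has mean zero under every policy. So both tracks are worth at most $\Gamma/2$, while staying in the vault is worth $\Gamma/2+\nu$. Every optimal policy therefore plays the key and stays in the vault. In particular, $d^{\pi^\star}$ is unique and $V^\star(s_0)=\gamma^m(\Gamma/2+\nu)$. All action values lie in $[0,1]$.

## 4 Main Result

**Theorem 5 (Cubic lower bound).** *There are absolute constants $c_0,\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and $1\le B\le\epsilon^{-1/2}$. The members of $\mathfrak M(\epsilon,B)$ are finite MDPs with two actions, $d=10$ and $H=\Theta(\ln^2(1/\epsilon))$. They share their states, rewards and features, and they have three properties.*

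*(i) (Coverage.) Every cover satisfies $\Sigma_\rho\succeq I/H$.*

*(ii) (Transfer.) Let $\epsilon^{10}\le\sigma\le c_0\epsilon/\ln(1/\epsilon)$. Every iterate $\theta_k$ of every $\sigma$-accurate run of duration at most $B/\sigma$ satisfies*
$$\sqrt{\mathcal E(\theta_k,\rho')}\le\epsilon^{10}\quad\text{for every cover }\rho'.$$

*(iii) (Hardness.) For every learner that draws at most*
$$\frac{c_0}{\epsilon^3\,(B+\ln(1/\epsilon))}$$
*samples, there is a member on which it returns an $\epsilon$-optimal policy with probability at most $1/4$.*

The transfer error of COPOE also involves bonuses, and it includes early solver calls whose critics are inaccurate. The next result accounts for both.

**Theorem 6 (The guarantee of COPOE is optimal in $\epsilon$).** *Let $\epsilon$ be sufficiently small and let $\ln(1/\epsilon)\le B\le\epsilon^{-1/3}$. Run COPOE with accuracy $\epsilon$ and $\delta=\epsilon$ on any member of $\mathfrak M(B\epsilon,B)$. With probability $1-O(\epsilon)$,*
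$$
\sqrt{\mathcal E^n_k}=\widetilde O(1/\sqrt n)\ \text{ for all }n,k,\qquad\text{and hence}\qquad\epsilon+2H\sqrt{2|\mathcal A|\mathcal E}=\widetilde O(\epsilon),
$$
*with hidden factors that are uniform in $B$. On the other hand, every learner that draws at most $c_0/(2B^4\epsilon^3)$ samples has suboptimality greater than $B\epsilon$, with probability at least $3/4$, on some member.*

The rate can also be stated as a minimax result for a class that is defined without reference to COPOE.

**Corollary 7 (Minimax rate).** *Let $\sigma=\epsilon/(8H)$ and let $\rho$ be the occupancy measure of the uniform policy. Consider the MDPs with $\Sigma_\rho\succeq I/H$ in which $\sqrt{\mathcal E(\theta_k,\rho)}\le\sigma$ along all $\sigma$-accurate runs with cover $\rho$ and duration at most $1/\sigma$. On this class, $\widetilde O(\epsilon^{-3})$ samples suffice to find an $\epsilon$-optimal policy. Already for $d=10$ and $H=\Theta(\ln^2(1/\epsilon))$, $\Omega(\epsilon^{-3}/\ln(1/\epsilon))$ samples are necessary.*

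**The exponent cannot be lowered.** Fix $a\in(0,1]$ and take $B=\epsilon^{-a/5}$ in Theorem 6. It follows that no learner with $\widetilde O(\epsilon^{-3+a})$ samples can guarantee suboptimality $\widetilde O(\epsilon+\sqrt{\mathcal E})$. This holds whatever polynomials in $d$ and $H$ are hidden in the two bounds.

**Comparison with value-based rates.** A budget of $\widetilde O(\epsilon^{-2})$ samples is enough for linear MDPs. Take $B$ within a polylogarithmic factor of $\epsilon^{-1/4}$. Then every learner with that budget suffers suboptimality $\widetilde\Omega(\epsilon^{3/4})$ on an instance where COPOE guarantees $\widetilde O(\epsilon)$. The loss in robustness is polynomial.

**Stronger data reuse cannot help.** Let $B=1$ and $\sigma=\epsilon/(8H)$. By Lemmas 8 and 10 below, the last iterate of any $\sigma$-accurate run of duration $1/\sigma$ is $\epsilon$-optimal. Producing such a run therefore takes $\widetilde\Omega(\sigma^{-3})$ samples, whichever estimator is used. The importance sampling critic of COPOE attains this cost, with $\widetilde O(1/\sigma)$ datasets of $\widetilde O(1/\sigma^2)$ trajectories each.

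## 5 Technical Analysis

We state four lemmas, which are proved in the appendices, and derive the theorems from them.

**Notation.** A quantity is *negligible* if its norm is at most $m^{O(1)}\nu$. We write $\approx$ for equality up to a negligible term. We choose $C_0$ so large that:

- $(1-e^{-10})^m\le\nu$, and in particular $2^{-m}\le\nu$;
- under any $\pi_\theta$, a timer reading is within $0.01$ of $\theta_{\mathsf t}$ clipped to $[0,8]$, except with probability $\nu$.

The second property follows from Hoeffding's inequality, because the clipped logit is Lipschitz. After fixing $C_0$, we take $c_0$ and then $\epsilon_0$ sufficiently small.

With $\Pr_\theta$ denoting the law of a measurement under $\pi_\theta$, let
$$
\omega=\frac\Gamma{576m},\qquad\ell(\theta)=\Gamma\Delta\,{\Pr}_\theta(\mathrm{miss}=1),\qquad q(\theta)=\frac1{1+e^{-\theta_{\mathsf g}}}.
$$
Let $F(\theta,\rho)$ be the mean of the drive $f$ when $\hat t_0$ is generated by the mixture policy of $\rho$ and the measurement is generated independently by $\pi_\theta$.

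### 5.1 The critic follows the drive

The two steps of a read cancel in the normal equations, and so do the padding steps. On the main track, only the probe remains.

**Lemma 8 (Population critic).** *For every $\theta$ and every cover $\rho$, we have $\Sigma_\rho\succeq I/H$ and $V^{\pi_\theta}(s_{\rm in})\approx\Gamma/2-\ell(\theta)$. Moreover,*
$$
w^\star(\theta,\rho)\approx(\Gamma-2\ell(\theta))\,e_{\mathsf v}+\omega F(\theta,\rho).
$$
*This vector is also the unconstrained least squares solution, and its norm is at most $2$.*

### 5.2 The critic transfers

The variable $G$ estimates $1/(1-q(\theta))$. The side track uses it to make the vault lose as much value under $\pi_\theta$ as the main track does. The lock then has almost no advantages for the critic to miss.

**Lemma 9 (Residual on the states of $\pi^\star$).** *For every $\theta$, every cover $\rho$, every state $s$ visited by $\pi^\star$ and both actions $a$,*
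$$
|\phi(s,a)^\top w^\star(\theta,\rho)-Q^{\pi_\theta}(s,a)|\le\ell(\theta)\,q(\theta)^m+\text{negligible}.
$$

### 5.3 Accurate runs find the good arm

The bound of Lemma 9 is a product. Along an accurate run, one of its two factors is always negligible.

**Lemma 10 (Search).** *Consider a run as in Theorem 5(ii). If $k\eta\le8/(\omega\Delta)$, then $q(\theta_k)^m\le\nu$. If $k\eta\ge8/(\omega\Delta)$, then $\ell(\theta_k)$ is negligible.*

### 5.4 No learner finds it faster

**Lemma 11 (Information bound).** *Suppose a learner draws at most $M/(10^4\Delta^2)$ samples. Averaged over a uniform choice of $(a^\star,i^\star)$, it returns an $\epsilon$-optimal policy with probability at most $1/4$.*

### 5.5 Proof of Theorem 5

Part (i) is contained in Lemma 8. By Lemmas 9 and 10, the residual on the states of $\pi^\star$ is negligible at every iterate and for every cover. A negligible quantity is at most $\epsilon^{10}$ for small $\epsilon$, which gives (ii). Part (iii) follows from Lemma 11 and $M\ge1/(1152\Delta(B+m))$. ∎

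### 5.6 Proof of Theorem 6

Since $B\le(B\epsilon)^{-1/2}$, Theorem 5 applies with accuracy $B\epsilon$. Its part (iii) gives the lower bound. It remains to bound $\mathcal E^n_k$. In this proof $\Delta=4B\epsilon$.

We work on the event that Fact 4(b) and (c) hold and that no $\phi^i$ is drawn at the vault. Every policy of COPOE is uniform in the lock, so the last condition fails with probability at most $N2^{-m}\le\epsilon$. By Theorem 5(i), $\widehat\Sigma^n\succeq\frac n{3H}I$. Put
$$
\beta_n=\sqrt{3\beta H/n},\qquad\sigma_n=3H^2\beta_n.
$$

**The iterates are log-linear.** Consider a call at an iteration $n$ with $\sigma_n\le1$. Then all states are known and $b^n\le2\beta_n$.

The bonus does not depend on the action. Away from the vault, this holds because $\phi(s,-1)=\pm\phi(s,+1)$. For the vault, note that every $\phi^i$ is parallel or orthogonal to $e_{\mathsf g}$. So $e_{\mathsf g}$ is an eigenvector of $\widehat\Sigma^n$, and the cross term $(e_{\mathsf v}+e_{\mathsf o})^\top(\widehat\Sigma^n)^{-1}e_{\mathsf g}$ vanishes.

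The update (1) therefore gives $\pi_k=\pi_{\theta_k}$, where $\theta_0=0$ and $\theta_{k+1}=\theta_k+\eta\widehat w^n_k$.

**The call is an accurate run.** The bonus changes the regression target by at most $2H\beta_n$. For any cover, it thus moves the unconstrained solution by at most $2H^2\beta_n\le1$, and the norm constraint stays inactive.

Fact 4(c) gives $\|\widehat w^n_k-w^{n,\star}_k\|_2\le\beta_n$, so the call is a $\sigma_n$-accurate run. Also, the bonus changes each residual by at most $2H^2\beta_n+2H\beta_n\le\sigma_n$. Hence, for every outer iteration $n$ with $\sigma_{\underline n}\le1$,
$$
\sqrt{\mathcal E^n_k}\le\sup_{\rho'}\sqrt{\mathcal E(\theta_k,\rho')}+\sigma_{\underline n},\tag{5}
$$
where $\theta_k$ are the iterates of the call at $\underline n$.

**Three regimes.** Let
$$
\bar\sigma=\min\Big\{\frac{c_0B\epsilon}{\ln(1/(B\epsilon))},\ \frac B{\eta K}\Big\}.
$$
Then $\bar\sigma=\widetilde\Omega(\Delta)$, and in particular $\bar\sigma\ge(B\epsilon)^{10}$.

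- If $\sigma_{\underline n}\le\bar\sigma$, Theorem 5(ii) bounds the supremum in (5) by $(B\epsilon)^{10}\le\epsilon^6\le1/\sqrt N$.
- If $\bar\sigma<\sigma_{\underline n}\le1$, Lemma 9 bounds the supremum by $2\Delta=\widetilde O(\sigma_{\underline n})$.
- If $\sigma_{\underline n}>1$, then $\sqrt{\mathcal E^n_k}\le W+4H^2=\widetilde O(\sigma_{\underline n})$.

Finally, the rule for calling the solver gives
$$
\Big(\frac n{3H}\Big)^d\le\det\widehat\Sigma^n\le2\det\widehat\Sigma^{\underline n}\le2(\lambda+\underline n)^d.
$$
Thus $n\le12H\lambda\underline n$ and $\sigma_{\underline n}=\widetilde O(1/\sqrt n)$. In all three regimes, $\sqrt{\mathcal E^n_k}=\widetilde O(1/\sqrt n)$. Averaging gives $\sqrt{\mathcal E}=\widetilde O(1/\sqrt N)=\widetilde O(\epsilon)$. ∎

## 6 Discussion

The dependence on $\epsilon$ in the theorem of Zanette et al. (2021) is optimal, even when every cover has well-conditioned features. In our instances, the extra factor $1/\epsilon$ counts the separate statistical tests that an accurate run of NPG carries out on its way to a good policy. Small transfer error along that run does not let any learner skip these tests.

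The result also identifies what a faster method has to change. Suppose a method has a guarantee of the same form with $\widetilde O(\epsilon^{-2})$ samples, stated in terms of the transfer error of its own iterates. By Theorem 6, its transfer error must be polynomially larger than that of COPOE on some MDP. Guarantees of this form for different algorithms therefore cannot be ranked by sample complexity alone.

We have not shown that such a method is impossible. Nor does our bound apply when the transfer error is assumed to be small for all log-linear policies. Our horizon grows as $\ln^2(1/\epsilon)$, which suffices to exclude bounds that are polynomial in $H$. We leave open the best exponent for a fixed discount factor, as well as the optimal powers of $d$ and $H$.

## Appendix A. Additional Related Literature

For well-specified linear MDPs, Liu et al. (2023) improve the dimension dependence of COPOE. Lin et al. (2026) obtain an $\epsilon^{-2}$ rate with parametric policies, up to a projection error. Lower bounds that scale as $\epsilon^{-2}$ are known for linear MDPs (Weisz et al., 2022) and have been matched by tabular NPG (Barua and Khodadadian, 2026). Paczolay et al. (2026) prove $\epsilon^{-3}$ and $\epsilon^{-4}$ lower bounds for a different problem, namely finding a stationary point in a black-box model that hides states and actions.

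Several of our tools are standard. Hiding a leaf in a binary tree appears in Krishnamurthy et al. (2016) and Du et al. (2020). The change of measure in Appendix D is that of Auer et al. (2002). Using $1/\epsilon$ arms with gap $\epsilon$ is the familiar source of cubic rates in continuum-armed bandits (Kleinberg, 2004).

The idea of programming a learning rule also has precedents. Andrade et al. (2021) embed general dynamical systems in replicator dynamics. Abbe et al. (2021) make gradient descent simulate other learners, with a power that depends on gradient precision. Our setting adds two constraints: no policy may profit from the rewards that implement the program, and the critic must remain correct on the states of the optimal policy.

## Appendix B. The Population Critic

### Proof of Lemma 8

Write $\pi=\pi_\theta$. Under $\pi$, the two timer readings are within $0.02$ of each other except with probability $2\nu$. So $\mathbb E[\mathrm{act}]\le2\nu$. The vectors that are read do not depend on $(\iota,\zeta)$, so $\mathbb E[\zeta f_\iota]=0$. Thus
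$$
V^\pi(s_{\rm in})=\Gamma\,\mathbb E\mu\approx\Gamma/2-\ell(\theta).
$$

Taking expectations over trajectories of the mixture policy of $\rho$,
$$
H\Sigma_\rho=\mathbb E\sum_{h\ge0}\gamma^h\phi_h\phi_h^\top,\qquad H\,\mathbb E_\rho[\phi\,Q^\pi]=\mathbb E\sum_{h\ge0}\gamma^h\phi_h\,Q^\pi(s_h,a_h).
$$
Each component of the mixture is uniform in the lock and reaches the vault with probability $2^{-m}$. So the vault and the side track contribute at most $2^{-m}H$ in norm to either expression.

**Covariance.** Let $L_0=\frac14\sum_{h<m}\gamma^{2m-h}\ge1$. By (2),
$$
H\Sigma_\rho=L_0\,e_{\mathsf v}e_{\mathsf v}^\top+(1-2^{-m})\,4m\gamma^m\,\Pi+E,\qquad0\preceq E\preceq2^{-m}HI.
$$
In particular, $H\Sigma_\rho\succeq I$.

**Linear term.** Both $\pi$ and the cover are uniform in the lock. The lock therefore contributes
$$
2L_0\big[(1-2^{-m})V^\pi(s_{\rm in})+2^{-m}V^\pi(s_\star)\big]e_{\mathsf v}.
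$$

Consider two steps $h,h+1$ of the main track that form a read or a padding pair. The first step has no reward and a deterministic transition, and the action at the second step has no effect. Hence $Q^\pi(s_h,a_h)=\gamma Q^\pi(s_{h+1},a_{h+1})$. Since $\phi_{h+1}=-\phi_h$, the two terms cancel on every trajectory.

The only other nonzero feature on the main track is that of the probe. In its term, $\hat t_0$ comes from the cover, while $Q^\pi$ averages over a measurement made by $\pi$. Both are independent of $(\iota,\zeta)$. By (3), the probe contributes
$$
(1-2^{-m})\gamma^m\,\Gamma\,\mathbb E[\zeta\mu\,e_\iota]=(1-2^{-m})\gamma^m\,\frac\Gamma{9\cdot16}\,F(\theta,\rho).
$$

**Solution.** Because $H\Sigma_\rho\succeq I$, negligible terms change the solution of the normal equations negligibly. That solution is therefore
$$
w\approx2V^\pi(s_{\rm in})\,e_{\mathsf v}+\frac\Gamma{144\cdot4m}F(\theta,\rho),
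$$
which is the claimed vector. Since $\|F\|_\infty\le3$, its norm is at most $2\le W$. ∎

### Proof of Lemma 9

Abbreviate $\pi=\pi_\theta$, $\ell=\ell(\theta)$ and $q=q(\theta)$. The policy plays $+1$ with probability $q$, both at the vault and in a read of $e_{\mathsf g}$. Thus
$$
\bar G:=\mathbb EG=\frac{1-q^m}{1-q},
$$
and $G$ is independent of $\mathrm{miss}$. Since $\omega/m=(1-\gamma)\Gamma$, Lemma 8 gives
$$
w^\star_{\mathsf v}\approx\Gamma-2\ell,\qquad w^\star_{\mathsf g}\approx(1-\gamma)\ell\,\bar G,\qquad w^\star_{\mathsf o}\approx(1-\gamma)\ell\,(2-\bar G).
$$
The predictions at the vault are therefore
$$
\phi(s_\star,+1)^\top w^\star\approx\frac\Gamma2-\gamma\ell,\qquad
\phi(s_\star,-1)^\top w^\star\approx\frac\Gamma2-\ell\big(\gamma+(1-\gamma)\bar G\big).
$$
By (3), the last expression equals $Q^\pi(s_\star,-1)$.

Write $V^\pi(s_\star)=\Gamma/2-U$. The Bellman equation at the vault reads
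$$
U=q\gamma U-q(1-\gamma)\nu+\ell\big[\gamma(1-q)+(1-\gamma)(1-q^m)\big].
$$
Rearranging gives $(1-\gamma q)(\ell-U)=(1-\gamma)(\ell q^m+q\nu)$, so
$$
0\le\ell-U\le\ell q^m+\nu.
$$
Since $Q^\pi(s_\star,+1)\approx\Gamma/2-\gamma U$, the claim holds at the vault.

At a lock state of depth $h$, the prediction is $\approx\gamma^{m-h}(\Gamma/2-\ell)$. The true action value is $\gamma^{m-h}$ times a convex combination of $V^\pi(s_{\rm in})\approx\Gamma/2-\ell$ and $V^\pi(s_\star)=\Gamma/2-U$. The same bound follows, and $\pi^\star$ visits no other states. ∎

## Appendix C. Dynamics of Accurate Runs

This appendix proves Lemma 10. All statements refer to steps that occur before the run ends.

### C.1 The recursion

Put $\tau=\eta\omega\le10^{-3}$ and call $k\tau$ the *time* of step $k$. By Lemma 8, the coordinates other than $\mathsf v$ satisfy
$$
\theta_{k+1}=\theta_k+\tau\big(F(\theta_k,\rho)+\xi_k\big).
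$$
Below we treat events of negligible probability as impossible and absorb the resulting error into $\xi_k$. Since $\sigma\ge\epsilon^{10}$ and $c_0$ is small, we still have
$$
\|\xi_k\|_\infty\le2\sigma/\omega\le\Delta/1000.
$$
Hence the accumulated error $\sum_k\tau\|\xi_k\|_\infty$ is **at most $0.01$ up to time $8/\Delta$**, and **at most $2B$ over the whole run**.

Since $F_{\mathsf g}\le\Delta$, we have $\theta_{\mathsf g}\le9$ up to time $8/\Delta$. Then $q^m\le(1-e^{-10})^m\le\nu$, which is the first claim of the lemma.

For the second claim, choose $j$ such that $\alpha:=\Pr(J=j)\ge1/2$ under the cover. Write $x_k,y_k,z_k$ for the coordinates $\mathsf x_j,\mathsf y_j,\mathsf z_j$ of $\theta_k$. We will show that scanner $j$ reaches the good arm and stays there. The behavior of the other scanner is irrelevant.

Let $\bar P_k$ and $\bar S_k$ be the probabilities that $\hat t$ lies in $[4j-3,4j-2)$ and in $[4j-2,4j-1)$, respectively. The timer coordinate equals $\Delta k\tau(1\pm10^{-3})$. With $u_k=\Delta k\tau-(4j-3)$, it follows that:

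- $\bar P_k=1$ for $u_k\in[0.03,0.97]$, and $\bar P_k=0$ for $u_k\notin(-0.03,1.03)$;
- $\bar S_k=1$ for $u_k\in[1.03,1.97]$, and $\bar S_k=0$ for $u_k\notin(0.97,2.03)$;
- $\bar P_k+\bar S_k=1$ for $u_k\in[0.03,1.97]$.

Let $\bar a_k=\tanh(z_k/2)$. The parts of a measurement are independent under $\pi_{\theta_k}$, so
$$
F_{\mathsf y_j}=\alpha\bar P_k,\qquad F_{\mathsf x_j}=\alpha\bar S_k\Pr(\mathrm{stop}_j=0),\qquad F_{\mathsf z_j}=\alpha(\chi_k\bar a_k+\Delta\kappa_k),
$$
where
$$
\begin{aligned}
\chi_k&=-\bar P_k+\bar S_k\big[(1+\bar a_k)\Pr(c_j\equiv1,2)-\Pr(c_j\equiv0,3)\big]\in[-1,\,1+\bar a_k],\\
\kappa_k&=-\bar P_k+\bar S_k\big[2\Pr(\mathrm{hit}_j=1)-1\big]\in[-1,1],
\end{aligned}
$$
and congruences are modulo $4$.

We record two properties of the detector. First, $|\tau\alpha\chi_k\bar a_k|\le\tau|z_k|$ and $\alpha\Delta>\|\xi_k\|_\infty$. Therefore
$$
\kappa_k=-1,\ z_k\le0\ \Longrightarrow\ z_{k+1}\le0,\qquad\qquad\kappa_k=1,\ z_k\ge0\ \Longrightarrow\ z_{k+1}\ge0.\tag{6}
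$$

Second, if $z_k\le-m$, then $\chi_k\bar a_k\ge-(1+\bar a_k)\ge-2e^{-m}\ge-\Delta$, so $F_{\mathsf z_j}\ge-2\Delta$. A single step moves $z$ by less than $0.01$. Hence, up to time $8/\Delta$,
$$
z_k\ge-m-17\ge-2m.\tag{7}
$$

### C.2 Preparation

While $u_k\le0.97$, we have $\chi_k=\kappa_k=-\bar P_k$. Hence
$$
z_{k+1}\le\max\{z_k,0\}+\tau\big(-\alpha\Delta\bar P_k+\|\xi_k\|_\infty\big).
$$
In particular, $z_k\le0.01$ during this period. For $u_k\in[0.03,0.97]$, the positive part of $z_k$ decreases at rate at least $0.49\Delta$ until it vanishes. This lasts more than $0.9/\Delta$ time units, so $z_k\le0$ at the end of the period.

Let $k_1$ be the first step with $u_k\ge1.03$. For all steps $k\le k_1$ with $u_k\ge0.97$,
$$
0.93\,\alpha/\Delta\le y_k\le1.07\,\alpha/\Delta,\qquad-0.01\le x_k\le0.07\,\alpha/\Delta.
$$
A hit requires the answer yes to some question with $l\ge M$. At these steps, every such question has logit $(x_k-\frac l{4M}y_k)/\sqrt2\le-0.05/\Delta$. So hits have negligible probability and $\kappa_k=-1$. By (6), $z_{k_1}\le0$.

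### C.3 Reading the position

Define the cell width $\Lambda$ and the position $Y_k$ relative to the good arm by
$$
\Lambda=\frac{y_{k_1}}{4M}\ge\frac1{9M\Delta}\ge64(B+m),\qquad Y_k=\frac{x_k}\Lambda-4i^\star.
$$
For $k\ge k_1$ we have $\bar P_k=0$, so $|y_k-y_{k_1}|\le2B$. The question "is $c_j\ge4i^\star+l$?" then has logit
$$
\big(\Lambda(Y_k-l)\pm2B\big)/\sqrt2.
$$
If $|Y_k-l|\ge1/8$, its answer has the sign of $Y_k-l$ except with probability $e^{-\Lambda/16}\le e^{-4m}$.

A search asks at most $m$ questions. If it ends at cell $c$, it has received yes for the threshold $c$ (when $c\ge1$) and no for the threshold $c+1$ (when $c\le4M-2$). Consequently, except with negligible probability, for $l\in\{-1,0,1,2,3\}$,
$$
Y_k\le l-\tfrac18\ \Longrightarrow\ c_j<4i^\star+l,\qquad\qquad Y_k\ge l+\tfrac18\ \Longrightarrow\ c_j\ge4i^\star+l.\tag{8}
$$

### C.4 Scanning

Since $x_{k_1}/y_{k_1}<0.08$ and $4i^\star\ge M$, we have $Y_{k_1}\le-1$. Let $k_2$ be the first step after $k_1$ with $Y_k>15/8$.

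We claim that $\mathrm{stop}_j$ has negligible probability for $k_1\le k<k_2$, as long as $u_k\le1.97$. The claim implies that $x$ increases at a rate between $0.99\alpha$ and $1.01$. We argue by induction, so we may assume that $Y$ has been increasing so far.

- While $Y_k\le-1/8$, (8) excludes a hit. So $\kappa_k=-1$, and (6) keeps $z_k\le0$. The probability of $\mathrm{stop}_j=1$ is then at most $2^{-m}$.
- For $Y_k\in[-7/8,15/8]$, (8) gives $c_j-4i^\star\in\{-1,0,1\}$. None of these cells permits stopping.

This proves the claim. The target value of $x$ is
$$
\Lambda(4i^\star+15/8)\le y_{k_1}/2\le0.535\,\alpha/\Delta.
$$
It is passed within $0.55/\Delta$ time units. Hence $u_{k_2}\le1.6$, and step $k_2$ occurs before time $8/\Delta$.

### C.5 Detection

Before step $k_2$, the position $Y$ spends at least $\Lambda/2\ge32m$ time units in each of the intervals $[1/8,7/8]$ and $[9/8,15/8]$. By (8):

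- on the first interval, $c_j=4i^\star$ and $F_{\mathsf z_j}=\alpha(\Delta-\bar a_k)$;
- on the second interval, $c_j=4i^\star+1$ and $F_{\mathsf z_j}=\alpha(\Delta+\bar a_k(1+\bar a_k))$.

Suppose that $z_k\le0$ on the first interval, or that $z_k\ge0$ on the second. In either case, $\tanh(|z|/2)\ge0.46\min\{|z|,1\}$ gives
$$
z_{k+1}\ge z_k+\frac\tau5\big(\min\{|z_k|,1\}+\Delta\big).\tag{9}
$$

Under (9), $z$ increases at rate at least $1/5$ outside $[-1,1]$. On $[-1,0]$, the quantity $\Delta-z$ is multiplied by at most $1-\tau/5$ per step. On $[0,1]$, the quantity $\Delta+z$ is multiplied by at least $1+\tau/5$ per step. So passing from $-2m$ to $0$, or from $0$ to $2m$, takes at most
$$
10m+6\ln(2/\Delta)+1\le20m
$$
time units.

By (7), $z$ therefore becomes nonnegative while $Y$ is in the first interval. It stays nonnegative by (6), because $\kappa_k=1$ for $Y_k\in[1/8,15/8]$. The second interval then gives $z_{k_2}\ge2m$.

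### C.6 Halting

We show by induction that $Y_k\in[9/8,23/8]$ for all $k\ge k_2$. Suppose this holds from $k_2$ up to the current step.

By (8), $c_j-4i^\star\in\{1,2\}$ at all these steps. So $F_{\mathsf z_j}\ge0$ whenever $z_k\ge0$, and $z_k\ge2m-0.01$ up to time $8/\Delta$. Until that time, all $m$ detector answers are $+1$ except with negligible probability. After that time, $\bar S_k=0$.

If $Y_k\ge17/8$, then (8) gives $c_j=4i^\star+2$, so $F_{\mathsf x_j}=0$ in both periods. Also, $F_{\mathsf x_j}\ge0$ always. Thus only the errors $\xi_k$ can move $Y$ downwards, or move it further up once it exceeds $17/8$. It follows that
$$
\frac{15}8-\frac{2B}\Lambda\le Y_{k+1}\le\frac{17}8+\frac{2B+1}\Lambda.
$$
Since $\Lambda\ge64B$, this completes the induction.

By (8), $\mathrm{hit}_j=1$ except with negligible probability at every step $k\ge k_2$. Hence $\ell(\theta_k)$ is negligible from time $8/\Delta$ onwards. ∎

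## Appendix D. Sample Complexity Bounds

### Proof of Lemma 11

Let $T\le M/(10^4\Delta^2)$ be the sample budget. Let $\mathcal M_i$ be the MDP with good arm $i$ and no key, so that every string leads to $s_{\rm in}$. Let $\mathcal M_0$ be the MDP with no key and no good arm, so that $\mathrm{hit}_1=\mathrm{hit}_2=0$ always. Write $\mathbb P_i$ and $\mathbb P_0$ for the laws of the learner's transcript and output in these MDPs.

**A good policy identifies the key or the arm.** Run a policy $\widehat\pi$ in $\mathcal M_0$. Let $p_{\rm key}(a)$ be the probability that it plays the string $a$. Let $p_{\rm arm}(i)$ be the probability that at least one of its two searches ends in arm $i$.

In the member $(a^\star,i^\star)$, a trajectory that avoids the key evolves as in $\mathcal M_0$ until the coin is tossed. By (4),
$$
V^\star(s_0)-V^{\widehat\pi}(s_0)\ge\tfrac{15}{16}\gamma^m\Gamma\Delta\,\Pr(\text{key not played},\ \mathrm{miss}=1)\ge3.6\,\epsilon\,\big(1-p_{\rm key}(a^\star)-p_{\rm arm}(i^\star)\big).
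$$
If $\widehat\pi$ is $\epsilon$-optimal, then $a^\star\in\widehat A$ or $i^\star\in\widehat I$, where
$$
\widehat A=\{a:p_{\rm key}(a)\ge1/3\},\qquad\widehat I=\{i:p_{\rm arm}(i)\ge1/3\}.
$$
These sets depend only on $\widehat\pi$, and they satisfy $|\widehat A|\le3$ and $|\widehat I|\le6$.

**The key.** The member $(a^\star,i)$ differs from $\mathcal M_i$ at a single state-action pair, the last step of the key. Couple the two experiments until that pair is queried. Averaging over $a^\star$, the success probability is at most
$$
(T+3)2^{-m}+\mathbb P_i(i\in\widehat I).
$$

**The arm.** The MDPs $\mathcal M_i$ and $\mathcal M_0$ differ only at coin states whose record contains a search ending in arm $i$. Let $T_i$ be the number of samples drawn at these states. Then $\sum_iT_i\le2T$.

At such a state, the two coin probabilities lie in $[1/20,3/5]$ and differ by at most $2\Delta$. We use the chain rule and the inequality $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$ to obtain
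$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le85\Delta^2\,\mathbb E_0T_i.
$$
There are $M/4$ candidate arms. By the inequalities of Pinsker and Jensen,
$$
\frac4M\sum_i\mathbb P_i(i\in\widehat I)\le\frac{24}M+\sqrt{\frac{340\Delta^2T}M}\le\frac{24}M+0.19.
$$
Both $24/M$ and $(T+3)2^{-m}$ tend to zero with $\epsilon$, uniformly over $1\le B\le\epsilon^{-1/2}$. So the average success probability is at most $1/4$. ∎

### Proof of Corollary 7

**Lower bound.** In $\mathfrak M(\epsilon,1)$ we have $\sigma=\Theta(\epsilon/\ln^2(1/\epsilon))$. For small $\epsilon$, Theorem 5(i) and (ii) show that the family lies in the class. Theorem 5(iii) gives the bound.

**Upper bound.** This is the standard NPG analysis combined with the critic of COPOE. Run the solver once, with zero bonus, all states treated as known, and cover $\rho$. Use
$$
K=\lceil W^2/\sigma^2\rceil,\qquad\eta=\frac1{\sigma K},\qquad n=\lceil\beta H/\sigma^2\rceil.
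$$
By Fact 4(c), the run is $\sigma$-accurate with probability at least $1-\delta$. It uses $\widetilde O(\eta K)=\widetilde O(1/\sigma)$ datasets, and hence $\widetilde O(\sigma^{-3})$ samples.

The performance difference lemma (Kakade and Langford, 2002) states that
$$
V^\star(s_0)-V^{\pi_k}(s_0)=H\,\mathbb E_{s\sim d^{\pi^\star}}\big[Q^{\pi_k}(s,\pi^\star)-Q^{\pi_k}(s,\pi_k)\big],
$$
where $Q(s,\pi)$ is the mean of $Q(s,a)$ under $a\sim\pi(\cdot\mid s)$.

Replacing $Q^{\pi_k}$ by $\phi^\top w^\star(\theta_k,\rho)$ changes the expectation by at most $2\sqrt{2\mathcal E(\theta_k,\rho)}\le3\sigma$. Replacing $w^\star(\theta_k,\rho)$ by $\widehat w_k$ changes it by at most $2\sigma$ more.

At each state, the average over $k$ of what remains is the average regret of exponential weights with two actions and payoffs in $[-W,W]$. It is at most
$$
\frac{\ln2}{\eta K}+\frac{\eta W^2}2\le1.2\,\sigma.
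$$
The uniform mixture of the iterates therefore has suboptimality at most $6.2H\sigma\le\epsilon$. ∎
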